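# Inference in Dense High-Dimensional Linear Models under Four Moments and without Neighborhood Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

Xiong, Chen, Long and Li (2026) proved asymptotic normality for one coefficient of a dense linear model. They assume sub-Gaussian data and a target covariate whose conditional neighborhood has size $o(\sqrt n)$ and satisfies irrepresentable and beta-min conditions. We construct an estimator that needs none of these assumptions. Under four moments its error is $O_p(n^{-1/2}+\mathcal W_j)$, where the explicit quantity $\mathcal W_j$ involves only the weak neighbors of the target. Strong neighbors may outnumber the labeled observations, and the dimension may be exponentially large. With slightly more than four moments, the studentized estimator is asymptotically normal whenever $\mathcal W_j=o(n^{-1/2})$. Two lower bounds show that the dependence on $\mathcal W_j$ is sharp for every decay profile of the weak neighbors, and that fewer than four moments do not permit the root-$n$ rate.

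## 1. Introduction

In genomic studies a response often depends slightly on very many covariates, so its regression vector is not sparse. The covariates can be far from Gaussian, and they are often recorded for many more subjects than the response is. We study inference on one coefficient in this setting. There are $p$ covariates, $n$ labeled observations and $N\ge0$ unlabeled observations, and we put $m=n+N$.

Earlier work falls into three groups. The first debiases the Lasso and assumes sparse coefficients (Zhang and Zhang, 2014; Cai and Guo, 2017). Within it, Li (2020) showed under an irrepresentable condition that large coefficients are less harmful than small ones.

The second group allows dense coefficients if the relevant row of the precision matrix has only $s$ nonzero entries. For Gaussian designs with $N=0$ and $s\le p^c$, $c<1/2$, Bradic, Fan and Zhu (2022) found the minimax rate $n^{-1/2}+s\log p/n$. Bradic, Chernozhukov, Newey and Zhu (2019) treat approximate sparsity. The strongest result we know with unlabeled data is that of Chen and Zhang (2023). For Gaussian or sub-Gaussian designs with bounded spectrum, they obtain the rate $n^{-1/2}+s\log p/\sqrt{mn}$, and normality when $s\log p=o(\sqrt m)$. Their lower bound is $n^{-1/2}$.

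The third group treats misspecified regressions whose dimension lies between $\sqrt n$ and $n$ (Chang, Kuchibhotla and Rinaldo, 2023; Agrawalla, Balasubramanian and Ghosal, 2025; Chang and Kuchibhotla, 2026).

Our starting point is the Neighborhood-Localized Nested Regression (NLNR) of Xiong et al. (2026), which is related to the method of Liang, Xue and Jia (2022). NLNR selects the neighbors of the target covariate by a nodewise Lasso and then applies least squares. Its main theorem requires sub-Gaussian tails, conditions for exact selection, and $o(\sqrt n)$ neighbors however large $N$ is.

The model is
$$\mathbb Y=\mathbb X^\top\beta^*+\varepsilon,\qquad E(\mathbb X\varepsilon)=0, \tag{1}$$
and the target is $\beta_j^*$. We make three contributions.

(1) We prove an error bound under four moments, with no condition on the neighborhood and no upper bound on the eigenvalues (Theorem 1). The accompanying limit theorem covers the regimes of Xiong et al. and of Chen and Zhang, and extends to fully dense precision rows.

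(2) We prove a matching lower bound for an arbitrary profile of weak neighbors (Theorem 2). It gives a necessary and sufficient condition for the root-$n$ rate whenever $m^{1+\epsilon}\le p\le e^{\sqrt m}$.

(3) We show that four moments are necessary, even with an empty neighborhood and independent Gaussian errors (Theorem 3).

Section 2 fixes notation, Section 3 develops the estimator, Section 4 gives the lower bounds, and Section 5 concludes. The proofs are in Appendix A.

## 2. Notation

We observe i.i.d. pairs $(x_i,y_i)$, $i\le n$, and further independent copies $x_i$, $n<i\le m$, of $\mathbb X\in\mathbb R^p$. The distribution, $p$ and $N$ may vary with $n$. Let $\Sigma=E(\mathbb X\mathbb X^\top)$ and $\theta=\Sigma^{-1}e_j$. The neighborhood of the target is $\Omega_j=\{k\ne j:\theta_k\neq0\}$, and $\Xi_j=\{j\}\cup\Omega_j$.

Write $\langle u,v\rangle_\Sigma=u^\top\Sigma v$, with norm $\|u\|_\Sigma$. For an index set $S$, let $\mathbb R^S$ be the vectors supported on $S$. Let $P_S$ be the $\Sigma$-orthogonal projection onto $\mathbb R^S$, and $P_S^\perp=I-P_S$. The partial covariance matrix is $\Gamma_S=\Sigma P_S^\perp$. Note that $\Gamma_Su$ vanishes on $S$, and that $P_S^\perp u$ agrees with $u$ outside $S$. When $S$ is clear we write
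$$\langle u,v\rangle_\Gamma=u^\top\Gamma_Sv,\qquad \|u\|_\Gamma=\|P_S^\perp u\|_\Sigma,\qquad \|u\|_{-S}=\sum_{k\notin S}|u_k|.$$

At most a fraction $\pi\in(0,1/2]$ of the data is used for pilot estimates. It may be fixed or tend to zero, provided $\pi\log n\to\infty$. For a constant $L$, put
$$\ell=\log(p\vee m),\quad T=\lceil\log m\rceil,\quad m_0=\lfloor\pi m/200\rfloor,\quad n_0=\lfloor\pi n/200\rfloor,$$
$$\lambda=L\sqrt{\ell/m_0},\qquad \mu=L\sqrt{\ell/n_0}.$$

We attach the noise level $\nu_\theta=\lambda$ to $\theta$ and $\nu_{\beta^*}=\mu$ to $\beta^*$. For $\gamma\in\{\theta,\beta^*\}$, coordinate $k$ is *strong* if $|\gamma_k|>\nu_\gamma T^2$, and *weak* otherwise. The clipped weak part $\bar\gamma$ is zero on strong coordinates, and on weak ones
$$\bar\gamma_k=\operatorname{sgn}(\gamma_k)\min(|\gamma_k|,\nu_\gamma).$$
Our results are stated in terms of
$$\mathcal W_j=\inf_{\bar\theta=a+b}\{\mu\|a\|_1+\|b\|_\Sigma\}$$
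and its refinement
$$\mathcal R_j=\inf_{\bar\theta=a+b,\ \bar\beta^*=a'+b'}\{\mu\|a\|_1+\lambda\|a'\|_1+(\|b\|_\Sigma\wedge1)(\|b'\|_\Sigma\wedge1)\}.$$
Taking $a'=0$ shows that $\mathcal R_j\le\mathcal W_j$ for every $\beta^*$.

## 3. The Sequential Localized Regression Framework

**Assumption 1.** There are constants $\kappa\ge3$ and $q\ge4$ such that:

(a) $\lambda_{\min}(\Sigma)\ge\kappa^{-2}$ and $\max_k\Sigma_{kk}\le\kappa^2$;

(b) $\|u^\top\mathbb X\|_{L_q}\le\kappa\|u\|_\Sigma$ for all $u$, and $\|\mathbb Y\|_{L_q}\le\kappa$;

(c) $\ell\log^5m=o(m)$.

Throughout, $L$ is sufficiently large in terms of $\kappa$.

**Remark 1.** The conditional mean of $\mathbb Y$ need not be linear. For centered covariates, a bounded intercept can be absorbed into $\varepsilon$. An unbounded one can first be removed by subtracting the mean of $\lceil\sqrt n\rceil$ responses that are set aside.

Each pilot computation below uses new observations. Covariate vectors come from the unlabeled sample until it is exhausted, and then from the labeled sample. Each occurrence of $\widehat\Sigma_h$ denotes the sample second-moment matrix of $h$ new vectors.

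### 3.1 A Localized Lasso

We use three building blocks.

*Refitting.* Given $S$, a vector $c$ and $2h$ new covariate vectors, start at $v_0=0\in\mathbb R^S$ and set
$$v_i=v_{i-1}+\alpha(c_S-x_{i,S}x_{i,S}^\top v_{i-1}),\qquad\alpha=\kappa^2T/h.$$
The output is $\mathsf R_S(c,h)=h^{-1}\sum_{i=h+1}^{2h}v_i$. This is averaged stochastic approximation (Polyak and Juditsky, 1992).

*Median estimate.* Let $\hat c$ estimate $\Sigma\gamma$ for some vector $\gamma$. Take the coordinatewise median of $B=\lceil16\ell\rceil$ independent copies of $\hat c-\widehat\Sigma_h\mathsf R_S(\hat c,h)$, and set its coordinates in $S$ to zero. We call this the median estimate of $\Gamma_S\gamma$. The median device goes back to Nemirovsky and Yudin (1983).

*Surrogate loss.* Let $H(t)=t^2/2-(|t|-M)_+^2/2$ be the Huber function with $M=100\kappa^2$. Clip the entries of $m_0$ covariate vectors at $\pm\sqrt{m_0/\ell}$ to obtain $\tilde x_i$, and put
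$$F(u)=m_0^{-1}\sum_iH(\tilde x_i^\top u).$$
This convex function is computed once and then reused.

**Algorithm 1 (localized Lasso).** The input is a choice of regression $\gamma\in\{\theta,\beta^*\}$, a set $S$, and $f\in\{1,T\}$. Put
$$\nu=\nu_\gamma\sqrt f,\quad r_t=\kappa4^{-t},\quad\delta_t=\frac{2^{-t}\nu}{16},\quad\omega_t=2\sum_{0\le i<t}\delta_i,\quad h_t=\Big\lceil\frac{m_0(2^{-t}+1/T)}{fB}\Big\rceil.$$

1. Set $u_0=0$. Let $g_0$ be the median estimate of $\Gamma_S\gamma$ with $h=h_0$. For $\theta$, use $\hat c=e_j$. For $\beta^*$, let each copy of $\hat c$ average $x_iy_i$ over $\lfloor n_0/(fB)\rfloor$ pairs; if this number is zero, set $g_0=0$.
2. For $t=0,\dots,T-1$, let $\Delta_t$ minimize
$$81r_t^2F\big(\Delta/(9r_t)\big)-g_t^\top\Delta+\nu\|u_t+\Delta\|_{-S}+(\omega_t+\delta_t)\|\Delta\|_{-S},$$
with $\Delta_t=0$ if there is no minimizer. Set $u_{t+1}=u_t+\Delta_t$. Obtain $g_{t+1}$ by subtracting from $g_t$ the median estimate of $\Gamma_S\Delta_t$, with $h=h_t$ and $\hat c=\widehat\Sigma_{h_t}\Delta_t$.
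3. Return $u_T$.

The recursive gradient update is that of Nguyen et al. (2017), and surrogate losses are used similarly by Jordan, Lee and Yang (2019). The increasing penalty on the increment absorbs the new error made in each round.

Call $S$ *admissible* if $|S|\le m_0/(L\ell T^3)$. The next lemma says that the output nearly solves a population Lasso problem, even when $\gamma$ is dense.

**Lemma 1.** Under Assumption 1 there is an event $\mathcal G$, of probability tending to one, on which the following holds for the $2T+2$ calls of Algorithm 1 made below. If $S$ is admissible, the output $u$ satisfies $\|u\|_\Sigma\le12\kappa$ and
$$J(u)\le J(u')+\tfrac\nu2\|u-u'\|_{-S}+m^{-2}\quad\text{for all }u'\in\mathbb R^p, \tag{2}$$
where $J(u)=\frac12\|\gamma-u\|_\Gamma^2+\nu\|u\|_{-S}$.

### 3.2 Recovery of Strong Coordinates

For each $\gamma\in\{\theta,\beta^*\}$, start from the empty set and repeat the following step $T$ times. Run Algorithm 1 on the current set with $f=T$, and add every $k$ with $|u_k|>\nu_\gamma T^2/2$. Call the resulting set $S_\gamma$. The working set is
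$$\widehat S=\{j\}\cup S_\theta\cup S_{\beta^*}.$$
This follows the multi-stage idea of Zhang (2010) and the double selection of Belloni, Chernozhukov and Hansen (2014).

**Lemma 2.** On $\mathcal G$, for large $n$, the set $\widehat S$ and all intermediate sets are admissible. For any decomposition $\bar\gamma=a+b$, the number of strong coordinates of $\gamma$ outside $S_\gamma$ is at most
$$C\nu_\gamma^{-2}(\nu_\gamma\|a\|_1+\|b\|_\Sigma^2+m^{-2}),$$
where $C$ depends only on $\kappa$. If $\bar\theta=0$, then $\Xi_j\subseteq S_\theta$ and $|S_\theta|\le2|\Xi_j|$.

### 3.3 Inference on the Working Set

Run Algorithm 1 on $\widehat S$ with $f=1$ for both regressions, obtaining $u^\theta$ and $u^\beta$. Let $\hat\xi$ average $x_iy_i$ over $n_0$ new pairs, and refit:
$$\tilde\theta=u^\theta+\mathsf R_{\widehat S}(e_j-\widehat\Sigma_{m_0}u^\theta,m_0),\qquad\tilde\beta=u^\beta+\mathsf R_{\widehat S}(\hat\xi-\widehat\Sigma_{m_0}u^\beta,m_0).$$
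For large $n$, one call of Algorithm 1 uses at most $17m_0/f$ covariate vectors. The pilot stage therefore uses at most $75m_0$ covariate vectors and $3n_0$ pairs. At least $(1-\pi)n$ labeled observations, and $(1-\pi)m$ observations in all, remain.

Let $\mathcal L$ index the remaining labeled observations. Put $\mathcal M=\mathcal L$ if $|\widehat S|\le n_0$; otherwise let $\mathcal M$ index all remaining observations. With
$$U=(\tilde\theta^\top\mathbb X)\mathbb Y,\qquad V=(\tilde\theta^\top\mathbb X)(\tilde\beta^\top\mathbb X),\qquad\phi=|\mathcal L|/|\mathcal M|,$$
define
$$\hat\beta_j=\tilde\beta_j+E_{\mathcal L}U-E_{\mathcal M}V,\qquad\hat\sigma_j^2=\frac{(1-\phi)\operatorname{var}_{\mathcal L}(U)+\phi\operatorname{var}_{\mathcal L}(U-V)}{|\mathcal L|}. \tag{3}$$
The subscripts denote empirical means and variances. This is the usual one-step correction, with separately fitted nuisances as in Newey and Robins (2018). Let $\sigma_j^2$ be the variance of $\hat\beta_j$ given the pilot data.

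**Theorem 1.** Let Assumption 1 hold.

(a) $\hat\beta_j-\beta_j^*=O_p(n^{-1/2}+\mathcal R_j)$. In particular, the error is $O_p(n^{-1/2}+\mathcal W_j)$ for arbitrary $\beta^*$.

(b) Suppose also that $q>4$, $\operatorname{var}(\mathbb Y\mid\mathbb X)\ge\kappa^{-2}$ and $\mathcal R_j=o(n^{-1/2})$. Then $\hat\sigma_j=O_p(n^{-1/2})$,
$$\hat\sigma_j/\sigma_j\xrightarrow{p}1,\qquad(\hat\beta_j-\beta_j^*)/\hat\sigma_j\xrightarrow{d}N(0,1).$$

(c) If $(\mathbb X,\mathbb Y)$ is centered Gaussian, $\bar\theta=0$, $\pi\to0$ and $|\Omega_j|=o(\pi n)$, then
$$n\sigma_j^2\le\theta_j\operatorname{var}(\mathbb Y\mid\mathbb X_{\Xi_j})+o_p(1).$$

The bound in (c) is the asymptotic variance of NLNR, so nothing is lost asymptotically in that setting. The procedure does not use $\mathcal R_j$ or any sparsity level.

**Remark 2 (special cases).**

(i) Xiong et al. assume $\log p=o(m^{1-2\alpha_0}\log m)$, and that all nonzero nodewise coefficients dominate $m^{-\gamma_0}\log m$, for constants $\alpha_0>\gamma_0>0$. Then $\lambda T^2=o(m^{-\alpha_0}\log^3m)$, so every neighbor is strong and $\mathcal W_j=0$. Their irrepresentable, $\ell_\infty$-stability and neighborhood-size conditions are not needed. The lower bound on $\operatorname{var}(\mathbb Y\mid\mathbb X)$ is not stated there; we use it only to keep $n\sigma_j^2$ away from zero.

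(ii) Fix $\pi$. If $s$ neighbors are weak, then $\mathcal W_j\le s\lambda\mu\asymp s\ell/\sqrt{mn}$. This is the rate of Chen and Zhang, now under four moments and with strong neighbors not counted. If $\lambda_{\max}(\Sigma)$ is bounded, then also $\mathcal W_j=O(\lambda\sqrt s)$. It then suffices that $s\ell=o(\sqrt m\vee m/n)$.

(iii) If $\beta^*$ has $k$ nonzero weak entries, then $\mathcal R_j\le k\lambda\mu$, whatever $\theta$ is.

**Remark 3 (least squares must be replaced).** Let $D\sim\text{Bernoulli}(1/2)$, $G\sim N(0,I_s)$ and $Z,\varepsilon\sim N(0,1)$ be independent. Put
$$\mathbb X_S=\sqrt2DG,\quad\mathbb X_j=s^{-1/2}\mathbf 1^\top\mathbb X_S+Z,\quad\mathbb X_k=(2D-1)Z,\quad\mathbb Y=\mathbb X_k+\varepsilon.$$
The design is sub-Gaussian, $\Omega_j=S$ and $\beta_j^*=0$. Least squares on the true set $\Xi_j$ gives $z^\top Py/z^\top Pz$, where $P$ projects off the columns indexed by $S$. If $n_1$ observations have $D=1$, the numerator is $\chi^2_{n_1-s}-\chi^2_{n-n_1}+O_p(\sqrt n)=-s+O_p(\sqrt n)$. For $s\asymp n^{3/4}$ the error is thus of order $n^{-1/4}$, although $\mathcal W_j=0$.

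## 4. Lower Bounds

### 4.1 Weak Neighbors

Fix $\pi$ and $L$. Let $\lambda\ge w_1\ge\dots\ge w_{p-1}\ge0$ with $\|w\|_2\le1$. Let $\mathcal P(w)$ consist of the distributions that satisfy Assumption 1(a,b) with $q=4$ and $\lambda_{\max}(\Sigma)\le\kappa^2$, and for which the $k$th largest of $|\bar\theta_l|$, $l\ne j$, is at most $w_k$ for every $k$. Nothing further is required of $\beta^*$ or of the strong neighbors. Put
$$\mathcal W(w)=\min_{w=a+b}\{\mu\|a\|_1+\|b\|_2\}.$$
Coordinate $j$ is strong for large $n$, so $\mathcal W_j\le\kappa\mathcal W(w)$ on $\mathcal P(w)$. Theorem 1 holds along every sequence of distributions. It therefore gives the rate $n^{-1/2}+\mathcal W(w)$ uniformly over this class.

**Theorem 2.** Let $\delta\in(0,1/2)$ and $m\le p\le e^{\sqrt m}$. There is $c=c(\delta,\pi,L)>0$ such that, for large $n$, every $w$ and every estimator $\hat b$,
$$\sup_{P\in\mathcal P(w)}P\Big(|\hat b-\beta_j^*|\ge c\Big[n^{-1/2}+\min\Big\{\mathcal W(w),\frac{p^{1/2-\delta}}{\sqrt{mn}}\Big\}\Big]\Big)\ge\frac13.$$
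The bound already holds for Gaussian linear models.

Consequently, if $m^{1+\epsilon}\le p\le e^{\sqrt m}$, root-$n$ estimation over $\mathcal P(w)$ is possible if and only if $\mathcal W(w)=O(n^{-1/2})$. If also $p\ge(mn)^{1+\epsilon}$, the minimax rate is $n^{-1/2}+\mathcal W(w)$ for every $w$.

For example, take $w_k\asymp\min(k^{-r},\lambda)$ with $1/2<r<1$, so that every covariate may be a neighbor. Direct summation gives $\mathcal W(w)\asymp(\lambda^{-1/r}\vee\mu^{-2})^{1/2-r}$. The root-$n$ rate is then attainable exactly when $m\gtrsim n^{2r/(2r-1)}\log p$.

### 4.2 Moments

**Theorem 3.** Let $2\le q<4$ and $m^2=o(p)$. There are absolute constants $\kappa,c>0$ with the following property. Let $\mathcal Q$ consist of the distributions that satisfy Assumption 1(a,b) with this $q$, have $\Omega_j=\emptyset$, and have Gaussian $\varepsilon$ independent of $\mathbb X$. For large $n$, every estimator $\hat b$ satisfies
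$$\sup_{P\in\mathcal Q}P\big(|\hat b-\beta_j^*|\ge cn^{-1+2/q}\big)\ge\tfrac13.$$

## 5. Conclusion

When the coefficients are unrestricted, root-$n$ estimation of one coordinate requires four moments and a small weak part of the corresponding precision row. Under Assumption 1 these two requirements are also sufficient. Exact selection and a small neighborhood are unnecessary.

Our cutoff for strong coordinates exceeds the noise level by a factor $\log^2m$, and we do not know whether this factor can be removed under four moments. We prove sharpness of $\mathcal W_j$, but not of $\mathcal R_j$ over restricted classes of $\beta^*$. The procedure solves $O(\log^2m)$ convex programs. Its tuning depends on $\kappa$ and was chosen for the proofs, and we have not studied its finite-sample performance.

## Appendix A. Proofs

In Sections A.1–A.4, $C$ depends only on $\kappa$ and not on $L$, and $n$ is large. We repeatedly use the following consequences of Assumption 1:
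$$\|u_{S^c}\|_2\le\kappa\|u\|_\Gamma,\qquad E\{w^\top(\widehat\Sigma_h-\Sigma)u\}^2\le\kappa^4\|w\|_\Sigma^2\|u\|_\Sigma^2/h. \tag{4}$$
Likewise, an average of $h$ terms $w^\top x_iy_i$ has variance at most $\kappa^4\|w\|_\Sigma^2/h$.

### A.1 The building blocks

**Lemma A.1.** Let $4\kappa^8T|S|\le h\le m$, and let $\gamma$ be any fixed vector. Suppose $\hat c$ is independent of the new observations and $E\{w^\top(\hat c-\Sigma\gamma)\}^2\le s^2\|w\|_\Sigma^2$ for all $w$. Put $s_1=s+\|\gamma\|_\Sigma/\sqrt h$. Then:

(i) $E\langle w,\mathsf R_S(\hat c,h)-P_S\gamma\rangle_\Sigma^2\le Cs_1^2\|w\|_\Sigma^2$ for all $w$;

(ii) with probability at least $1-1/m$, the median estimate is within $Cs_1$ of $\Gamma_S\gamma$ in $\ell_\infty$.

*Proof.* (i) Replacing $w$ by $P_Sw$, we may assume $w\in\mathbb R^S$. Condition on $\hat c$, and put $v^*=\Sigma_{SS}^{-1}\hat c_S$, $z_i=v_i-v^*$ and $G=I-\alpha\Sigma_{SS}$. Since $4\alpha\kappa^6|S|\le1$, we have $0\preceq G\preceq(1-T/h)I$. Moreover,
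$$z_i=Gz_{i-1}-\alpha\zeta_i,\qquad\zeta_i=(x_{i,S}x_{i,S}^\top-\Sigma_{SS})v_{i-1}.$$
The $\zeta_i$ are martingale differences, and (4) gives $E\|\zeta_i\|_2^2\le\kappa^6|S|E\|v_{i-1}\|_\Sigma^2$. As $\|Gz\|_2^2\le\|z\|_2^2-\alpha\|z\|_\Sigma^2$,
$$E\|z_i\|_2^2\le E\|z_{i-1}\|_2^2-\tfrac\alpha2E\|z_{i-1}\|_\Sigma^2+\tfrac\alpha2\|v^*\|_\Sigma^2.$$
Summing gives $\sum_{i<2h}E\|z_i\|_\Sigma^2\le4h\|v^*\|_\Sigma^2$. Hence $\sum_{i<2h}E\|v_i\|_\Sigma^2\le12h\|v^*\|_\Sigma^2$.

Write $\bar v=\mathsf R_S(\hat c,h)$. Solving the recursion gives
$$\langle w,\bar v-v^*\rangle_\Sigma=\frac1h\sum_{i=h+1}^{2h}\langle w,G^iz_0\rangle_\Sigma-\frac1h\sum_{l=1}^{2h}(A_lw)^\top\zeta_l,\qquad A_l=(I-G)\sum_{i=l\vee(h+1)}^{2h}G^{i-l}.$$
The first term is at most $e^{-T}\|w\|_\Sigma\|v^*\|_\Sigma$ in absolute value. Each $A_l$ is symmetric, commutes with $\Sigma_{SS}$ and has eigenvalues in $[0,1]$, so $\|A_lw\|_\Sigma\le\|w\|_\Sigma$. By orthogonality of martingale differences and (4), the conditional second moment of the display is at most $C\|w\|_\Sigma^2\|v^*\|_\Sigma^2/h$.

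Finally, $\langle w,v^*-P_S\gamma\rangle_\Sigma=w^\top(\hat c-\Sigma\gamma)$. Summing over a $\Sigma$-orthonormal basis of $\mathbb R^S$ gives $E\|v^*\|_\Sigma^2\le2\|\gamma\|_\Sigma^2+2|S|s^2$. Since $|S|\le h$, part (i) follows.

(ii) One copy has error
$$(\hat c-\Sigma\gamma)-\Sigma(\bar v-P_S\gamma)-(\widehat\Sigma_h-\Sigma)\bar v.$$
By (i), $E\|\bar v\|_\Sigma^2\le2\|\gamma\|_\Sigma^2+C|S|s_1^2$. Each coordinate of the error therefore has second moment at most $Cs_1^2$. By the inequalities of Chebyshev and Hoeffding, the median in that coordinate errs by more than $2\sqrt Cs_1$ with probability at most $e^{-B/8}\le e^{-2\ell}$. A union bound finishes the proof. ∎

**Lemma A.2.** Put $\|u\|_*=\|u\|_\Sigma+L^{-1/2}\lambda\|u\|_1$. With probability at least $1-C/\ell$,
$$|F(u)-\tfrac12\|u\|_\Sigma^2|\le10^{-4}\quad\text{whenever }\|u\|_*\le1. \tag{5}$$

*Proof.* Put $R=\sqrt{m_0/\ell}$. On this ball $\|u\|_1\le R/\sqrt L$, and
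$$0\le\tfrac12\|u\|_\Sigma^2-EH(u^\top\mathbb X)\le\kappa^4/(2M^2)=\tfrac1210^{-4}.$$
Since $H$ is $M$-Lipschitz, clipping changes the expectation by at most $M\|u\|_1\kappa^2/R\le C/\sqrt L$.

Let $Z$ be the supremum of $|F-EF|$ over the ball, and let $\epsilon_i$ be independent uniform signs. Symmetrization, contraction and Bernstein's maximal inequality give
$$EZ\le\frac{4MR}{\sqrt L}E\Big\|\frac1{m_0}\sum_i\epsilon_i\tilde x_i\Big\|_\infty\le\frac{CR}{\sqrt L}\Big(\sqrt{\frac\ell{m_0}}+\frac{R\ell}{m_0}\Big)\le\frac C{\sqrt L}.$$

We use the following variance bound (Boucheron, Lugosi and Massart, 2013, Chapter 11). If $Z'$ is the supremum of sums of $m_0$ i.i.d. centered terms, each bounded by $K$ and of variance at most $v$, then $\operatorname{var}Z'\le m_0v+2KEZ'$. Our uncentered terms lie in $[0,K]$ with $K=MR^2/\sqrt L$ and have mean at most one, so we may take $v=K$. Thus $\operatorname{var}Z\le CK/m_0\le C/\ell$. Chebyshev's inequality gives (5) for large $L$. ∎

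### A.2 Proof of Lemma 1

We have $h_t\ge m_0/(T^2B)$, so admissible sets satisfy the size condition of Lemma A.1. Let $\mathcal G$ be the event that (5) holds and that every median estimate computed on an admissible set obeys Lemma A.1(ii). Applying that lemma conditionally on the past gives $P(\mathcal G^c)\le C/\ell+CT^2/m\to0$.

On $\mathcal G$,
$$\|g_0-\Gamma_S\gamma\|_\infty\le C\nu/L\le\nu/8.$$
This also holds when $g_0$ was set to zero, because then $\nu^2\ge L^2/17$ and $\|\Gamma_S\beta^*\|_\infty\le\kappa^2$. Define
$$\Psi_t(\Delta)=\tfrac12\|\Delta\|_\Sigma^2-g_t^\top\Delta+\nu\|u_t+\Delta\|_{-S}-\nu\|u_t\|_{-S}+\omega_t\|\Delta\|_{-S}.$$
We prove by induction that $\Psi_t\ge-r_t^2$ everywhere. Since $\|\gamma\|_\Sigma\le\kappa$,
$$\Psi_0(\Delta)\ge\tfrac12\|\Delta\|_\Sigma^2-\langle\Delta,\gamma\rangle_\Gamma\ge-r_0^2.$$
Assume the claim at step $t$, and put $\Phi=\Psi_t+\delta_t\|\cdot\|_{-S}$.

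*Localization.* Suppose $\Phi(\Delta)\le r_t^2$. Then $\delta_t\|\Delta\|_{-S}\le2r_t^2$. Strong convexity and $\Psi_t(0)=0$ give
$$-r_t^2\le\Psi_t(\Delta/2)\le\tfrac12r_t^2-\tfrac18\|\Delta\|_\Sigma^2,$$
so $\|\Delta\|_\Sigma^2\le12r_t^2$. Admissibility gives $L^{-1/2}\lambda\|\Delta_S\|_1\le\kappa T^{-3/2}\|\Delta\|_\Sigma\le\|\Delta\|_\Sigma$. Also $L^{-1/2}\lambda r_t\le\delta_t$. Hence $\|\Delta\|_*\le(2\sqrt{12}+2)r_t<9r_t$.

Let $\widehat\Phi$ be the objective in Step 2 of Algorithm 1, minus $\nu\|u_t\|_{-S}$. By (5), $|\widehat\Phi-\Phi|\le0.0081r_t^2$ on the ball $\|\Delta\|_*\le9r_t$. On its boundary, $\widehat\Phi>0=\widehat\Phi(0)$. By convexity, $\widehat\Phi$ has minimizers and they all lie in the ball. The minimizer of $\Phi$ lies there too. Therefore
$$\|\Delta_t\|_\Sigma\le9r_t,\qquad\Phi(\Delta_t)\le\min\Phi+0.0162r_t^2\le\min\Phi+r_{t+1}^2.$$

*Update.* The vector $g_{t+1}-(g_t-\Gamma_S\Delta_t)$ vanishes on $S$. Its $\ell_\infty$ norm is at most $Cr_t/\sqrt{h_t}\le C2^{-t}\nu/L\le\delta_t$. Put $\Delta^\circ=P_S^\perp\Delta_t$. Only the quadratic term of $\Phi$ depends on coordinates in $S$, so $\Phi(\Delta^\circ)\le\Phi(\Delta_t)$. Expanding the square and using the triangle inequality, we get for every $d$
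$$-r_{t+1}^2\le\Phi(\Delta^\circ+d)-\Phi(\Delta^\circ)\le\Psi_{t+1}(d).$$
This closes the induction.

At the end of the run, $\|u_T\|_\Sigma\le9\sum_tr_t\le12\kappa$, $\omega_T\le\nu/4$, $r_T\le1/m$, and
$$\|g_T-\Gamma_S(\gamma-u_T)\|_\infty\le\nu/8+\textstyle\sum_t\delta_t\le\nu/4.$$
Evaluating $\Psi_T\ge-m^{-2}$ at $\Delta=P_S^\perp(u'-u_T)$ gives (2). ∎

### A.3 Proof of Lemma 2

We first record three consequences of (2). The choices $u'=0$ and $u'=u\pm d/m$ give
$$\|u-\gamma\|_\Gamma^2\le\|\gamma\|_\Gamma^2+2m^{-2}, \tag{6}$$
$$|\langle d,u-\gamma\rangle_\Gamma|\le\tfrac32\nu\|d\|_{-S}+(1+\|d\|_\Gamma^2)/m\quad\text{for all }d. \tag{7}$$

Next let $\gamma=\gamma^0+a+b$, where the support of $\gamma^0$ outside $S$ is a set $D$ of size $k$. Take $u'=\gamma^0+a$ and $z=u-u'=u-\gamma+b$. Then
$$\|u'\|_{-S}-\|u\|_{-S}\le2\|z_D\|_1-\|z\|_{-S}+2\|a\|_1.$$
By (2) and (4),
$$\tfrac12\|z\|_\Gamma^2+\tfrac\nu2\|z\|_{-S}\le(\|b\|_\Sigma+2\kappa\nu\sqrt k)\|z\|_\Gamma+2\nu\|a\|_1+m^{-2}.$$
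It follows that
$$\|z\|_\Gamma^2+\nu\|z\|_{-S}\le C(\nu^2k+\nu\|a\|_1+\|b\|_\Sigma^2+m^{-2}). \tag{8}$$

*Size.* While the current set is admissible, $\|u\|_2\le12\kappa^2$, so one round adds at most $C/(\nu_\gamma T^2)^2$ indices. By induction, all intermediate sets are admissible and
$$|S_\gamma|\le C/(\nu_\gamma^2T^3)\le Cm_0/(L^2\ell T^3). \tag{9}$$
For large $L$, Assumption 1(c) then shows that $\widehat S$ is admissible.

*Missed coordinates.* Given $\bar\gamma=a+b$, put $\mathcal E=\nu_\gamma\|a\|_1+\|b\|_\Sigma^2+m^{-2}$. The vector $\gamma^0=\gamma-\bar\gamma$ is supported on the strong coordinates and on the set $I$ of weak coordinates with $|\gamma_k|>\nu_\gamma$. On $I$ we have $|a_k+b_k|=\nu_\gamma$, so
$$\nu_\gamma^2|I|\le2\nu_\gamma\|a\|_1+4\|b\|_2^2\le C\mathcal E. \tag{10}$$

Let $k_t$ count the strong coordinates still unselected after round $t$. In round $t$, (8) with $\nu=\nu_\gamma\sqrt T$ and (4) give
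$$\|(u-\gamma)_{S^c}\|_2^2\le CT(\nu_\gamma^2k_{t-1}+\mathcal E).$$
A strong coordinate that stays unselected has $|u_k-\gamma_k|\ge\nu_\gamma T^2/2$. So does a zero coordinate that is newly selected. The number $N_t\ge k_t$ of these two kinds of error therefore satisfies
$$\nu_\gamma^2N_t\le CT^{-3}(\nu_\gamma^2k_{t-1}+\mathcal E).$$
Since $\nu_\gamma^2k_0\le C$ and $CT^{-3}\le1/8$, we obtain $\nu_\gamma^2k_T\le C8^{-T}+\mathcal E\le C\mathcal E$.

If $\bar\theta=0$, take $a=b=0$. The integer $N_t$ is then at most $CT^{-3}(k_{t-1}+1)$, hence at most $k_{t-1}/8$. As $k_0=|\Xi_j|\le m$, we get $k_T=0$ and $\sum_tN_t\le|\Xi_j|$. ∎

### A.4 Proof of Theorem 1

Work on $\mathcal G$ with $S=\widehat S$. Since $\Sigma\theta=e_j$,
$$E(\hat\beta_j\mid\text{pilot})-\beta_j^*=-\langle\tilde\theta-\theta,\tilde\beta-\beta^*\rangle_\Sigma. \tag{11}$$
Put $d=u^\theta-\theta$ and $d'=u^\beta-\beta^*$. Both have $\Sigma$-norm at most $13\kappa$. We can write
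$$\tilde\theta-\theta=P_S^\perp d+\rho,\qquad\tilde\beta-\beta^*=P_S^\perp d'+\rho',$$
where $\rho,\rho'\in\mathbb R^S$ are the refitting errors. The inner product in (11) equals $\langle d,d'\rangle_\Gamma+\langle\rho,\rho'\rangle_\Sigma$.

*Step 1: inside the working set.* Given the earlier steps, $\rho$ and $\rho'$ are independent, and Lemma A.1(i) gives
$$E\langle w,\rho\rangle_\Sigma^2\le C\|w\|_\Sigma^2/m_0,\qquad E\langle w,\rho'\rangle_\Sigma^2\le C\|w\|_\Sigma^2/n_0.$$
Hence $E\|\rho\|_\Sigma^2\le C|S|/m_0\le C/\ell$ and $E\|\rho'\|_\Sigma^2\le C|S|/n_0$. Conditioning on $\rho$ gives $E\langle\rho,\rho'\rangle_\Sigma^2\le C/(\ell n_0)=o(1/n)$.

*Step 2: outside the working set.* Fix $\bar\theta=a+b$. By Lemma 2, (10) and (8) with $\nu=\lambda$,
$$\|d+b\|_\Gamma^2+\lambda\|d+b\|_{-S}\le C(\lambda\|a\|_1+\|b\|_\Sigma^2+m^{-2}). \tag{12}$$
If $\|b\|_\Sigma\le1$ and $\lambda\|a\|_1\ge\|b\|_\Sigma^2+m^{-2}$, put $d_1=d+b$ and $d_2=-b$. Otherwise put $d_1=0$ and $d_2=d$. In either case $d=d_1+d_2$, with
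$$\|d_1\|_{-S}\le C\|a\|_1,\quad\|d_1\|_\Gamma^2\le C\min(\lambda\|a\|_1,1),\quad\|d_2\|_\Gamma\le C\{(\|b\|_\Sigma\wedge1)+m^{-1}\}.$$
Given $\bar\beta^*=a'+b'$, decompose $d'=d_1'+d_2'$ in the same way, with $\mu$ in place of $\lambda$. Then
$$\langle d,d'\rangle_\Gamma=\langle d_1,d'\rangle_\Gamma+\langle d,d_1'\rangle_\Gamma-\langle d_1,d_1'\rangle_\Gamma+\langle d_2,d_2'\rangle_\Gamma.$$
By (7), the first two terms are bounded by $C(\mu\|a\|_1+\lambda\|a'\|_1+m^{-1})$. The third is bounded by
$$C(\lambda\|a\|_1\mu\|a'\|_1)^{1/2}\le C(\mu\|a\|_1+\lambda\|a'\|_1).$$
Apply Cauchy–Schwarz to the fourth and take the infimum over decompositions. This gives $|\langle d,d'\rangle_\Gamma|\le C(\mathcal R_j+m^{-1})$. The bias (11) is thus $O_p(\mathcal R_j)+o_p(n^{-1/2})$.

*Step 3: fluctuations.* By Step 1, $\|\tilde\theta\|_\Sigma=O_p(1)$ and $\|\tilde\beta\|_\Sigma^2=O_p(1+|S|/n_0)$. If $|S|>n_0$, then $\phi\le2n/m$, so $\phi|S|/n_0\le C|S|/m_0\le C$. In both cases $\phi\|\tilde\beta\|_\Sigma^2=O_p(1)$. Given the pilot data, $U$ and $\sqrt\phi V$ therefore have absolute moments of order $q/2$ that are $O_p(1)$.

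Conditionally, $|\mathcal L|^{1/2}(\hat\beta_j-E\hat\beta_j)$ is the sum over $i\in\mathcal M$ of the independent terms
$$1\{i\in\mathcal L\}\,|\mathcal L|^{-1/2}(U_i-EU)-|\mathcal M|^{-1/2}\sqrt\phi\,(V_i-EV).$$
Its variance is
$$|\mathcal L|\sigma_j^2=(1-\phi)\operatorname{var}U+\phi\operatorname{var}(U-V)=O_p(1). \tag{13}$$
This proves (a).

For (b), both variances in (13) are at least $\kappa^{-2}\|\tilde\theta\|_\Sigma^2$. Since $j\in S$, we have $\langle\tilde\theta,e_j\rangle_\Sigma=1+\langle\rho,e_j\rangle_\Sigma$, so $\|\tilde\theta\|_\Sigma\ge1/\kappa-o_p(1)$. Hence (13) is bounded away from zero in probability. The absolute moments of order $q/2$ of the summands add up to $O_p(n^{1-q/4})$, so Lyapunov's theorem applies conditionally. The squares of $U$ and $\sqrt\phi(U-V)$ have moments of order $q/4>1$ that are $O_p(1)$. Their sample variances are therefore consistent. Together with the bias bound, this proves (b).

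For (c), Lemma 2 and (9) give $\Xi_j\subseteq S$ and $|S|=o(n_0)$. Thus $\phi=1$ and $\|\rho'\|_\Sigma=o_p(1)$. By (12) and Step 1, $\|\tilde\theta-\theta\|_\Sigma=o_p(1)$. For Gaussian data,
$$\operatorname{var}(U-V)=\|\tilde\theta\|_\Sigma^2\big(E\varepsilon^2+\|\tilde\beta-\beta^*\|_\Sigma^2\big)+\langle\tilde\theta,\tilde\beta-\beta^*\rangle_\Sigma^2.$$
As $\theta\in\mathbb R^S$, the last inner product is $\langle\theta,\rho'\rangle_\Sigma+o_p(1)=o_p(1)$. By (6), $\|\tilde\beta-\beta^*\|_\Sigma^2\le\|P_{\Xi_j}^\perp\beta^*\|_\Sigma^2+o_p(1)$. Since $\|\theta\|_\Sigma^2=\theta_j$ and $|\mathcal L|/n\to1$, the claim follows. ∎

### A.5 Proof of Theorem 2

First take $\mathbb X\sim N(0,I)$ and $\mathbb Y=b\mathbb X_j+N(0,1)$ with $b\in\{0,n^{-1/2}/2\}$. The two laws of the data have Kullback–Leibler divergence $1/8$, hence total variation at most $1/4$. This proves the bound with radius $n^{-1/2}/4$.

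Put $K=\mathcal W(w)$ and $K'=\min\{K,p^{1/2-\delta}/\sqrt{mn}\}$. It remains to prove the bound with radius of order $K'$. Since $\lambda\mu=O(n^{-1/2})$, we may assume $K\ge1600\lambda\mu$. As in Cai and Guo (2017) and Bradic, Fan and Zhu (2022), we hide aligned perturbations of the two regressions. Here only their relative sign needs to be hidden.

*Models.* Let $\mathbb X_j$, $G\in\mathbb R^{p-1}$ and $\varepsilon$ be independent and standard normal. Put
$$\mathbb X_{-j}=\eta\mathbb X_j+G,\qquad\mathbb Y=\zeta^\top G+\varepsilon.$$
Then $\theta_j=1+\|\eta\|_2^2$, $\theta_{-j}=-\eta$ and $\beta_j^*=-\eta^\top\zeta$. If $\|\eta\|_2,\|\zeta\|_2\le1/2$, the spectrum of $\Sigma$ lies in $[1/4,9/4]$ and Assumption 1(a,b) holds.

*Priors.* By duality,
$$K=\max\{w^\top z:0\le z_i\le\mu,\ \|z\|_2\le1\}.$$
By rearrangement, we may choose a nonincreasing maximizer $z$. Let $\epsilon_0=1/40$ and $w_\infty=z_\infty=0$. Independently for each $k$, draw a uniform sign $s_k$ and an index $I_k$. The index equals each $i\le p-1$ with probability $\epsilon_0/(p-1)$, and equals $\infty$ otherwise. For a small constant $c_1\le1/20$, define two priors by
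$$\zeta_k=c_1s_kz_{I_k},\qquad\eta_k=\pm c_1(K'/K)s_kw_{I_k}.$$
Let $P_\pm$ be the resulting laws of the data.

Suppose $\#\{k:I_k\le i\}\le i$ for all $i$. Then the $i$th largest entries of $|\eta|$ and $|\zeta|$ are at most $c_1w_i$ and $c_1z_i$, so the model belongs to $\mathcal P(w)$. This condition fails with probability at most
$$\sum_{i\ge1}\frac{(\epsilon_0i)^{i+1}}{(i+1)!}\le\sum_{i\ge1}(e\epsilon_0)^{i+1}\le0.01.$$
The sum $\sum_kw_{I_k}z_{I_k}$ has mean $\epsilon_0K$ and variance at most $\epsilon_0\lambda\mu K$. It is thus at least $\epsilon_0K/2$ with probability at least $0.9$. Put $r=c_1^2\epsilon_0K'/4$. Under the plus prior $\beta_j^*\le0$. Under the minus prior $\beta_j^*\ge2r$ with probability at least $0.9$. Using the event $\{\hat b\ge r\}$ as a test gives
$$2\sup_{P\in\mathcal P(w)}P(|\hat b-\beta_j^*|\ge r)\ge0.88-\operatorname{TV}(P_+,P_-).$$
It suffices to show that $\operatorname{TV}(P_+,P_-)\le0.1$.

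*Reduction.* Let $x\in\mathbb R^m$ be the observed column of $\mathbb X_j$. Rotate the labeled and unlabeled rows separately, so that each part of $x$ is concentrated in its first row. The rotated $(G_i,\varepsilon_i)$ remain i.i.d. and independent of $x$. Replace $y_1=\zeta^\top G_1+\varepsilon_1$ by $\varepsilon_1$. The divergence incurred is at most $E\|\zeta\|_2^2/2$, so each $P_\pm$ changes by at most $c_1/2$ in total variation.

After this change, $(x,\mathcal D,A)$ is sufficient, where
$$\mathcal D=(G_i,y_i)_{2\le i\le n},\qquad A=\|x\|_2\eta+N(0,I_{p-1}),$$
and the noise in $A$ is independent of everything else. Denote its laws by $Q_\pm$. Let $Q_0$ be obtained by replacing the signs of the $A_k$ by independent uniform signs. It is the same for both priors.

For a random sign with mean $t$, the divergence from a uniform sign is at most $t^2$. The chain rule and Jensen's inequality therefore give
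$$\operatorname{KL}(Q_\pm\|Q_0)\le\sum_kE\big[E(\operatorname{sgn}A_k\mid x,\mathcal D,|A_k|,A_{-k},\eta_{-k},\zeta_{-k})^2\big]. \tag{14}$$

*One coordinate.* Condition on $x$, on $(\eta_{-k},\zeta_{-k})$, and on the matrix $G$ in $\mathcal D$, whose $k$th column we denote by $G^k$. The data bear on $(\eta_k,\zeta_k)$ only through $A_k$ and the component of $y-G_{-k}\zeta_{-k}$ along $G^k$. These are independent unit-variance normals with means $a=\|x\|_2\eta_k$ and $b=\|G^k\|_2\zeta_k$. Their mixture density relative to the standard normal law is
$$\psi(u,v)=Ee^{au+bv-(a^2+b^2)/2}\ge1-\epsilon_0.$$
Put $\psi^-(u,v)=\psi(-u,v)$, and let $E_0$ denote standard normal expectation. The conditional value of the $k$th term in (14) is
$$\tfrac12E_0\frac{(\psi-\psi^-)^2}{\psi+\psi^-}\le\tfrac12E_0(\psi-\psi^-)^2=E\big[(e^{aa'}-e^{-aa'})e^{bb'}\big]=2E\big[\sinh|aa'|\sinh|bb'|\big].$$
Here $(a',b')$ comes from an independent draw from the prior, and the last equality averages over the signs.

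For $0\le t\le1/4$,
$$E\sinh(t\chi_d^2)\le td(1-2t)^{-d/2-1}\le2tde^{2td}.$$
We apply this to the independent variables $\|x\|_2^2$ and $\|G^k\|_2^2$. Since $m\lambda^2$ and $n\mu^2$ are $O(\log p)$, we can choose $c_1$ so that $2c_1^2\max(m\lambda^2,n\mu^2)\le\delta\log p$. Each term of (14) is then at most
$$8mnp^{2\delta}(E|\eta_k\zeta_k|)^2=8mnp^{2\delta}\{c_1^2\epsilon_0K'/(p-1)\}^2.$$
The sum is at most $c_1^4$. Pinsker's inequality gives $\operatorname{TV}(P_+,P_-)\le c_1+2c_1^2\le0.1$. ∎

### A.6 Proof of Theorem 3

Let $\epsilon_n=1/(10n)$, and define two laws of a pair $(A,V)$. With probability $1-\epsilon_n$, its components are independent uniform signs. Otherwise $(A,V)=s\,\epsilon_n^{-1/q}(1,\pm1)$ for a uniform sign $s$. Then $E|A|^q=E|V|^q\le2$ and $1\le EA^2\le2$. Put
$$b_\pm=E(AV)/EA^2=\pm\epsilon_n^{1-2/q}/EA^2,\qquad U=V-b_\pm A.$$
Let $Z\sim N(0,1)$ and $G\sim N(0,I_{p-1})$ be independent of each other and of $(A,V)$. For a unit vector $\zeta$, set
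$$\mathbb X_j=A,\qquad\mathbb X_{-j}=G+\zeta(U+Z),\qquad\mathbb Y=V+2Z.$$
Then $\mathbb Y=b_\pm\mathbb X_j+\zeta^\top\mathbb X_{-j}+\varepsilon$, where $\varepsilon=Z-\zeta^\top G$. This error is jointly Gaussian with $G+\zeta Z$ and uncorrelated with it, so it is independent of $\mathbb X$. Since $E(AU)=0$, we have $\Omega_j=\emptyset$. Also $\Sigma\succeq I$, $\|u^\top\mathbb X\|_{L_q}\le C\|u\|_2$ and $\|\mathbb Y\|_{L_q}\le C$ for an absolute constant $C$. These models therefore belong to $\mathcal Q$.

Draw $\zeta$ uniformly from $\{\pm(p-1)^{-1/2}\}^{p-1}$, and condition on all $(A_i,V_i,Z_i)$. Put $D=\sum_{i\le m}(U_i+Z_i)^2=O_p(m)$. The $\chi^2$ divergence of the observed matrix of $\mathbb X_{-j}$ from a standard normal matrix is
$$Ee^{D\zeta^\top\zeta'}-1\le e^{D^2/\{2(p-1)\}}-1=o_p(1),$$
where $\zeta'$ is an independent copy of $\zeta$. At a total variation cost of $o(1)$, this matrix can be replaced by independent noise.

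The unlabeled $A_i$ have the same law under both signs. The labeled pairs $(A_i,y_i)$ can be coupled to agree with probability at least $1-n\epsilon_n=0.9$. The two mixtures are thus within $0.1+o(1)$ in total variation. Since $|b_\pm|\ge n^{-1+2/q}/20$, the two-point testing bound proves the claim. ∎
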